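# A Structural Dichotomy for Action Executability in Primitive Task Networks with Few States

Claude

*Autonomous unpublished manuscript*

## Abstract

Brand, Ganian, Mc Inerney and Wietheger found restrictions on the order of a primitive task network that make planning tractable when the number $k$ of reachable states is small. We study how far these results can be improved. We identify four families of partial orders that govern every hereditary class of orders. Action Executability is W[1]-hard parameterized by $k$ if the class includes one of the families, and is solvable in time $2^{O(k^2\log k)}|\mathcal I|^{O(1)}$ otherwise. The algorithm also solves Plan Existence, for which the Exponential Time Hypothesis (ETH) excludes time $2^{2^{o(k)}}|\mathcal I|^{O(1)}$ on all remaining hereditary classes. Finally, for constant generalized partial order width, we lower the exponent of the known algorithm from $(k+1)^k+O(1)$ to $k^2+O(1)$. Under ETH, an exponent of $o(k^2)$ is impossible already for width one.

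## 1 Introduction

In Hierarchical Task Network (HTN) planning, a job is described by a partially ordered set of tasks. Compound tasks are refined until the network is *primitive*, meaning that each task stands for one action. The planner must then arrange the tasks so that two kinds of constraints hold: the order is respected, and each action finds its preconditions satisfied. In a workshop, for instance, the order might say that a part is drilled before it is painted, while the state records which tool is mounted.

Plan Existence asks whether all tasks can be executed, and State Reachability asks whether a goal can be reached along the way. Brand et al. [2025] analyzed these problems together with Action Executability, which asks for an execution containing a prescribed multiset of actions. Since unrestricted state spaces cause hardness even without an order, they bounded the number $k$ of reachable states. They obtained two kinds of algorithms for primitive networks with $n$ tasks.

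- If the order has width $w$ after its isolated tasks are removed (its *generalized partial order width*), the problems can be solved in time roughly $n^{w+(k+1)^k}$.
- The problems are fixed-parameter tractable (FPT) in $k$ plus the *vertex cover number* of the cover graph.

This leaves two questions. Does $k$ have to appear in the exponent of the first algorithm, and in what form? And which orders, besides those of bounded vertex cover number, allow $k$ to be removed from the exponent?

**Our Contributions.** For Action Executability, we answer the second question for all *hereditary* classes of orders, that is, all classes closed under deleting tasks. There are exactly four obstructions, which we call *matchings*, *staircases*, *pooled chains* and *bands* (Definition 1). On a hereditary class that includes one of these families, the problem is W[1]-hard in $k$. On every other hereditary class, all three problems can be solved in time $2^{O(k^2\log k)}|\mathcal I|^{O(1)}$, with constants depending on the class (Theorems 10 and 11).

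The algorithm rests on a structural fact (Lemma 8). When the four obstructions are excluded, every linear extension can be cut into simple pieces at prefixes taken from one polynomial-size list. This covers bounded width and bounded vertex cover number, as well as classes on which both measures are unbounded.

The same obstructions apply to Plan Existence, with a weaker lower bound for one family. Three families give W[1]-hardness. For matchings, we show under ETH that a factor of $2^{2^{o(k)}}$ does not suffice (Theorem 5). Table 1 summarizes these bounds.

| Orders | Action Executability | Plan Existence |
|---|---|---|
| Suborders of pooled chains, or of staircases (Thm. 2) | W[1]-hard | W[1]-hard |
| Suborders of bands (Thm. 3) | W[1]-hard | W[1]-hard |
| Suborders of matchings (Thms. 4, 5) | W[1]-hard | no $2^{2^{o(k)}}\cdot\mathrm{poly}$ under ETH |
| Hereditary classes including none of the four families (Thm. 10) | $2^{O(k^2\log k)}\cdot\mathrm{poly}$ | $2^{O(k^2\log k)}\cdot\mathrm{poly}$ |

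*Table 1: Our classification for primitive networks, parameterized by $k$.*

We then return to the two measures of Brand et al. Unless FPT = W[1], a subgraph-closed class of cover graphs makes Action Executability FPT in $k$ only if its vertex cover number is bounded (Corollary 12). For generalized partial order width $w$, we solve all three problems in time $(n+1)^{w+k^2}|\mathcal I|^{O(1)}$. Under ETH, the term $k^2$ is optimal up to a constant factor even for $w=1$ (Theorem 13), which answers the first question. We also observe that, unless FPT = W[1], the breadth parameter cannot be dropped from their fixed-parameter meta-theorem. They had left this open.

**Related Work.** The closest work is that of Brand et al. [2025]. Their lower bounds for few states use many long parallel chains and derive from the Shuffle Product problem. That problem is NP-hard [Warmuth and Haussler, 1984], and in the number of words it is W[2]-hard [van Bevern et al., 2016] and even XNLP-complete [Bodlaender and Mallem, 2026]. These bounds do not apply to our families, none of which contains even two mutually incomparable chains of three tasks.

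Amarilli and Paperman [2018] ask for a linear extension that spells a word of a fixed regular language. They seek a classification by the language, whereas ours is by the order. The general complexity theory of HTNs goes back to Erol et al. [1996], and Balasubramanian [2026] recently studied a restriction on how the subtasks of compound tasks interleave. We credit borrowed techniques where they are used.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$ and refer to Cygan et al. [2015] for parameterized complexity. By the sparsification lemma [Impagliazzo et al., 2001], ETH implies that for some $\varepsilon>0$, 3-SAT with $\nu$ variables and clauses in total cannot be solved in time $O(2^{\varepsilon\nu})$. ETH also implies FPT $\ne$ W[1].

**Task Networks.** A *state* is a subset of a finite set $F$ of propositions. An action $a$ has three sets $\mathrm{prec}(a),\mathrm{del}(a),\mathrm{add}(a)\subseteq F$. It is executable in $s$ if $\mathrm{prec}(a)\subseteq s$, and it then leads to $(s\setminus\mathrm{del}(a))\cup\mathrm{add}(a)$.

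A *primitive task network* $(T,<,\alpha)$ consists of $n$ tasks, a strict partial order on them, and an action $\alpha(t)$ for each task $t$. An instance $\mathcal I$ also specifies an initial state $s_0$. We let $k$ be the number of states reachable from $s_0$ by arbitrary action sequences. These states and their transitions can be listed in time $(k|\mathcal I|)^{O(1)}$.

An *ideal* is a downward closed set of tasks, and a *schedule* is a prefix of a linear extension. A schedule is *executable* if its actions can be executed in turn from $s_0$. Our problems ask for an executable schedule with the following property.

> **Plan Existence:** it contains all tasks.
>
> **Action Executability:** its actions cover a given multiset $S$.
>
> **State Reachability:** it ends in a superset of a given state $s_g$.

For $X\subseteq T$, we regard $\alpha(X)$ as a multiset. Plan Existence is the case $S=\alpha(T)$ of Action Executability, so lower bounds transfer without any change to the order. Networks are primitive unless stated otherwise.

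**Classes of Orders.** Suborders are always induced, and a class is *hereditary* if it is closed under isomorphism and taking suborders. A problem *on* a class is its restriction to instances whose order belongs to that class.

**Definition 1.** For $m\ge1$, we define four orders. They have no comparabilities other than those listed.

- The *matching* $M_m$ has elements $x_i,y_i$ for $i\in[m]$, with $x_i<y_i$.
- The *staircase* $H_m$ has elements $x_i,y_i$ for $i\in[m]$, with $x_i<y_j$ whenever $i\le j$.
- The *pooled chain* $P_m$ consists of a chain of $m$ elements and $m$ isolated elements.
- The *band* $B_m$ consists of antichains $G_1,\dots,G_m$ of size $m$, with all of $G_i$ below all of $G_j$ whenever $j\ge i+2$.

An order is *$m$-tame* if none of $M_m,H_m,P_m,B_m$ is a suborder of it. A class is *tame* if there is one $m$ for which all its members are $m$-tame.

Each family is increasing in $m$, so the pigeonhole principle gives the following.

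**Observation 1.** A hereditary class is not tame if and only if it includes all members of one of the four families.

No family is redundant here, because each of $M_2$, $H_3$, $P_3$ and $B_5$ occurs as a suborder only within its own family.

Orders of width $w$ are $(w+1)$-tame, and antichains are $3$-tame. For $m\ge2$, stacking $m$-tame orders on top of each other preserves $m$-tameness, since all four obstructions have connected incomparability graphs. For a less regular example, take any $K_{r,r}$-free bipartite graph with sides $X,Y$, and let $x<y$ for all *non-adjacent* $x\in X$ and $y\in Y$. This order is $\max\{2r,5\}$-tame.

## 3 The Four Obstructions

Three of our four reductions start from the following variant of Multidimensional Subset Sum.

> **Vector Partition**
>
> **Input:** Vectors $v_1,\dots,v_N,b^0,b^1\in\mathbb N^d$ in unary, with $v_i[1]=1$ for all $i$ and $\sum_i v_i=b^0+b^1$.
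>
> **Question:** Is there a map $\beta\colon[N]\to\{0,1\}$ with $\sum_{i:\beta(i)=\gamma}v_i=b^\gamma$ for both $\gamma\in\{0,1\}$?

Lower bounds of the following kind are known [Ganian et al., 2021; Fomin et al., 2018]. The appendix proves the version we need.

**Lemma 1.** *Vector Partition is W[1]-hard parameterized by $d$. Under ETH, it cannot be solved in time $f(d)|\mathcal I|^{o(d)}$ for any function $f$.*

Throughout this section, $\Lambda$ is the sum of all entries of $v_1,\dots,v_N$.

**Pooled Chains and Staircases.** We let the chain spell out the vectors and use isolated tasks as a budget. Each coordinate is addressed by a pair of propositions, so $O(\sqrt d)$ states suffice.

**Theorem 2.** *On suborders of pooled chains, and also on suborders of staircases, Plan Existence is W[1]-hard parameterized by $k$. Under ETH, it cannot be solved in time $f(k)|\mathcal I|^{o(k^2)}$ on either class.*

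*Proof.* Let $q=\lceil\sqrt d\,\rceil$, and fix an injection $j\mapsto(\ell(j),r(j))$ from $[d]$ to $[q]^2$. The propositions are $h,u_1,\dots,u_q,w_1,\dots,w_q$ and two *modes* $\mu_0,\mu_1$. Let $s_0=\{h,\mu_0\}$, and use the following actions.

| Action | prec | del | add |
|---|---|---|---|
| $\mathrm{open}_j$ | $h$ | $h$ | $u_{\ell(j)}$ |
| $\mathrm{pay}_{1,\gamma}$ | $u_{\ell(1)}$ | $u_{\ell(1)},\mu_{1-\gamma}$ | $w_{r(1)},\mu_\gamma$ |
| $\mathrm{pay}_{j,\gamma}$ for $j\ge2$ | $u_{\ell(j)},\mu_\gamma$ | $u_{\ell(j)}$ | $w_{r(j)}$ |
| $\mathrm{close}_j$ | $w_{r(j)}$ | $w_{r(j)}$ | $h$ |

A reachable state consists of one mode and one other proposition, so $k\le4q+2$.

Let $j_1\cdots j_\Lambda$ be the concatenation of the words $1^{v_i[1]}2^{v_i[2]}\cdots d^{v_i[d]}$ for $i=1,\dots,N$. For each $p\in[\Lambda]$, create a task $x_p$ with action $\mathrm{open}_{j_p}$ and a task $y_p$ with action $\mathrm{close}_{j_p}$. For all $j$ and $\gamma$, add $b^\gamma[j]$ isolated tasks with action $\mathrm{pay}_{j,\gamma}$. There are $\Lambda$ pay tasks in total.

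In the first version, let $x_1<y_1<x_2<\dots<y_\Lambda$. This gives a suborder of $P_{2\Lambda}$. In the second version, only let $x_p<y_{p'}$ for $p\le p'$. This gives a suborder of $H_{2\Lambda}$, where the pay tasks play the roles of $x_{\Lambda+1},\dots,x_{2\Lambda}$.

Every execution repeats the pattern open, pay, close. Hence the $p$-th close task is preceded by exactly $p$ open tasks, and its index is at most $p$. By induction it is $y_p$, and the first $p$ open tasks are $x_1,\dots,x_p$. In both versions, the $p$-th round therefore consists of $x_p$, a pay task and $y_p$. By injectivity, this pay task has coordinate $j_p$.

Among the rounds belonging to $v_i$, the first sets a mode $\mu_{\beta(i)}$ and all others must use it. These rounds thus consume exactly $v_i[j]$ tasks $\mathrm{pay}_{j,\beta(i)}$ for each $j$. If all tasks are executed, then $\beta$ is a solution. Conversely, each solution $\beta$ describes such an execution of all tasks. Since $k=O(\sqrt d)$, Lemma 1 gives both claims. ∎

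**Bands.** In a band, no task stays available for long, so there is no global pool. Instead, we hand the budget on from each group to the next.

**Theorem 3.** *Plan Existence is W[1]-hard parameterized by $k$ on suborders of bands.*

*Proof.* Let $s_0=\{h,\mu_0,\mathit{free}\}$, and use the following actions, for which $k\le4(d+1)$.

| Action | prec | del | add |
|---|---|---|---|
| $\mathrm{ask}_{j,\gamma}$ | $h,\mathit{free}$ | $h,\mu_{1-\gamma}$ | $u_j,\mu_\gamma$ |
| $\mathrm{use}_j$ | $h,\mathit{busy}$ | $h$ | $u_j$ |
| $\mathrm{give}_{j,\gamma}$ | $u_j,\mu_\gamma$ | $u_j$ | $h$ |
| $\mathrm{lock}$ | $h,\mathit{free}$ | $\mathit{free}$ | $\mathit{busy}$ |
| $\mathrm{unlock}$ | $h,\mathit{busy}$ | $\mathit{busy}$ | $\mathit{free}$ |

The tasks form antichains $G_1,\dots,G_{2N}$, ordered as in a band. For all $j$ and $\gamma$:

- $G_1$ contains one task $\mathrm{ask}_{j,\gamma}$;
- $G_{2i-1}$, for $i\ge2$, contains $b^\gamma[j]+1$ tasks $\mathrm{ask}_{j,\gamma}$;
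- $G_{2i}$ contains $b^\gamma[j]+1$ tasks $\mathrm{give}_{j,\gamma}$.

In addition, $G_{2i}$ contains one lock, one unlock, and $v_i[j]$ tasks $\mathrm{use}_j$ for each $j$.

Suppose that all tasks can be executed. The even groups are executed one after another, so the use tasks of $G_{2i}$ lie between the lock and the unlock of $G_{2i}$. No ask is executable in that period, so the mode has a constant value $\mu_{\beta(i)}$.

Each give directly follows an ask or a use. There are as many gives as asks and uses together, so every ask and every use is followed by a give. Moreover, $\mathrm{ask}_{j,\gamma}$ can only be followed by $\mathrm{give}_{j,\gamma}$. Counting the tasks $\mathrm{give}_{j,\gamma}$ that follow a use yields
$$\sum_{i:\beta(i)=\gamma}v_i[j]=N(b^\gamma[j]+1)-(N-1)(b^\gamma[j]+1)-1=b^\gamma[j].$$

Conversely, let $\beta$ be a solution, and let $\sigma_i^\gamma$ be the sum of the vectors $v_{i'}$ with $i'\le i$ and $\beta(i')=\gamma$. We proceed in $N$ rounds with the following invariant. Before round $i$, the groups before $G_{2i-1}$ are exhausted, those after it are untouched, and $\sigma^\gamma_{i-1}[j]+1$ tasks $\mathrm{ask}_{j,\gamma}$ remain in $G_{2i-1}$. This holds for $i=1$. Round $i$ has three steps.

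1. Execute the remaining asks of $G_{2i-1}$, each followed by a give from $G_{2i}$. End with an ask that sets the mode $\mu_{\beta(i)}$.
2. Lock, execute each use of $G_{2i}$ followed by a give from $G_{2i}$, and unlock. This leaves $b^\gamma[j]-\sigma_i^\gamma[j]\ge0$ tasks $\mathrm{give}_{j,\gamma}$ in $G_{2i}$, and none if $i=N$.
3. Execute each remaining give after a corresponding ask from $G_{2i+1}$.

The invariant is restored, and no group $G_{p+2}$ is started before $G_p$ is exhausted. Hence all tasks are executed in a valid order. ∎

**Matchings.** For Action Executability, the multiset $S$ can tie together tasks that the order leaves unrelated. We use it to represent each vector by an even cycle, whose two perfect matchings correspond to the two values of $\beta(i)$.

**Theorem 4.** *Action Executability is W[1]-hard parameterized by $k$ on suborders of matchings.*

*Proof.* For $i\in[N]$, consider the word $1^{2v_i[1]}\cdots d^{2v_i[d]}$. Index its positions $p$ cyclically, modulo its even length, and let $j(i,p)$ be the letter at position $p$. The letter $j$ occupies $v_i[j]$ positions of each parity.

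Write $e\to e'$ for an action that requires and deletes the proposition $e$ and adds $e'$. With parities $\pi$ taken modulo 2, define
$$\mathrm{open}_{i,p}\colon h\to u_{j(i,p),\,p\bmod2},\qquad \mathrm{pay}_{j,\pi,\gamma}\colon u_{j,\pi}\to w_{\pi+\gamma},\qquad \mathrm{close}_{i,p}\colon w_{p\bmod2}\to h.$$
A further action $\mathrm{stop}$ requires and deletes $h$. With $s_0=\{h\}$, we have $k\le2d+4$.

For each triple $(i,p,\gamma)$, create a separate chain of two tasks with actions $\mathrm{open}_{i,p}$ and $\mathrm{close}_{i,p+\gamma}$, in this order. Add $b^\gamma[j]$ isolated tasks $\mathrm{pay}_{j,\pi,\gamma}$ for each $(j,\pi,\gamma)$, and one isolated stop. Let $S$ contain stop, every open action and every close action once.

An executable schedule containing stop consists of rounds of the form open, pay, close, followed by stop. By induction, the only close task available in a round is the partner of that round's open task. There are $2\Lambda$ pay tasks, $2\Lambda$ open actions and $2\Lambda$ close actions. Thus, a schedule covering $S$ uses all pay tasks, and it uses each open and each close action exactly once.

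Let $(i,p,\beta(i,p))$ be the chain that supplies $\mathrm{open}_{i,p}$. If $\beta(i,p)=1$ and $\beta(i,p+1)=0$, then $\mathrm{close}_{i,p+1}$ occurs twice. Since positions are cyclic, $\beta(i,p)$ is therefore a constant $\beta(i)$. The round of $(i,p)$ must use $\mathrm{pay}_{j(i,p),\,p\bmod2,\,\beta(i)}$. Counting the tasks $\mathrm{pay}_{j,0,\gamma}$ gives $\sum_{i:\beta(i)=\gamma}v_i[j]=b^\gamma[j]$.

Conversely, given a solution $\beta$, we execute these rounds for all $(i,p)$ and then stop. ∎

This idea is not available for Plan Existence. There, an instance on a matching is determined by how often each of at most $f(k)$ types of pairs occurs, so it carries only $f(k)\log n$ bits. Such an instance can nevertheless perform an arbitrary polynomial-time, linear-space computation on those bits.

**Theorem 5.** *Let $\mathcal L$ be a language accepted by a nondeterministic Turing machine in simultaneous polynomial time and linear space. Given a word of length $z$ and $d\in[z]$, one can compute in time $2^{O(z/d)}z^{O(1)}$ an equivalent instance of Plan Existence on a suborder of a matching, with $k=O(d)$. Consequently, on suborders of matchings:*

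1. *under ETH, Plan Existence cannot be solved in time $2^{2^{o(k)}}|\mathcal I|^{O(1)}$;*
2. *if Plan Existence is FPT in $k$, then every such $\mathcal L$ can be decided in time $O(2^{\varepsilon z})$ for every $\varepsilon>0$.*

*Proof Sketch.* Many identical two-task chains form a counter, whose value is the number of half-executed chains. We spread the tape over $O(d)$ counters of magnitude $2^{O(z/d)}$. Executing all tasks forces every counter to end at zero, and this suffices to certify zero tests afterwards. The full proof is in the appendix. ∎

## 4 Tame Task Networks

We now show that there are no further obstructions. Throughout this section, $(T,<)$ is $m$-tame.

**Closed Sets.** Let $D(t)=\{t'\mid t'<t\}$. A set is *closed* if it is a union of sets $D(t)$, where the empty union is allowed. For a closed set $Z$, let
$$W(Z)=\{t\in T\setminus Z\mid D(t)\subseteq Z\}.$$
This set is an antichain. Our first lemma is an analogue for orders of the bound of Balas and Yu [1989] on maximal cliques.

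**Lemma 6.** *Every closed set is a union of fewer than $m$ sets $D(t)$. In particular, there are at most $(n+1)^m$ closed sets.*

*Proof.* Consider an irredundant union $D(y_1)\cup\dots\cup D(y_p)$, and choose $x_a\in D(y_a)$ outside the other sets. For $a\ne b$, we have $x_a\not<y_b$. We also have $x_a\ne y_b$, since otherwise $x_b<y_a$. Any relation $\le$ from an element of $\{x_a,y_a\}$ to an element of $\{x_b,y_b\}$ would imply $x_a\le y_b$. Hence these elements form $M_p$, and $p<m$. ∎

**Phases.** Fix a linear extension $t_1,\dots,t_n$. Let
$$\emptyset=Z_0\subsetneq Z_1\subsetneq\dots\subsetneq Z_r$$
be the distinct values of $D(t_1)\cup\dots\cup D(t_j)$ for $j\in[n]$. *Phase $i$* consists of the tasks $t_j$ for which this union equals $Z_i$. We use the following notation.

- $W_i=W(Z_i)$, and $f_i$ is the first task of phase $i$.
- $I_i$ is the ideal of all tasks in phases before $i$.
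- The *carry* is $C_i=I_i\setminus Z_i$.
- The *release* of a task is $\rho(t)=\min\{i\mid D(t)\subseteq Z_i\}$.

No task lies below itself or below an earlier task, so phase $i$ is contained in $W_i$. For $i\ge1$, we have $Z_i=Z_{i-1}\cup D(f_i)$. This gives $\rho(f_i)=i$ and $Z_i\subseteq I_i$. A task of $C_i$ has release less than $i$ and lies outside $Z_i$, so
$$C_i\subseteq W_{i-1}\cap W_i.\tag{1}$$

The prefix $I_i=Z_i\cup C_i$ has a short description whenever the carry is small. We aim to show that this happens regularly. By Ramsey's theorem, fix $R=R(m)$ such that every 3-coloring of the pairs of an $R$-element set has a monochromatic subset of size $2m$.

**Lemma 7.** *Any $Rh$ tasks with pairwise distinct positive releases contain a chain of $h$ tasks.*

*Proof.* Otherwise they can be partitioned into fewer than $h$ antichains. So there is an antichain $y_1,\dots,y_R$ with $0<\rho(y_1)<\dots<\rho(y_R)$. Choose $x_a\in D(y_a)\setminus Z_{\rho(y_a)-1}$.

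For $a<b$, we have $D(y_a)\subseteq Z_{\rho(y_b)-1}$. Hence $x_b\not<y_a$, and therefore $x_b\not\le x_a$. Moreover, $y_a\not\le x_b$ for all $a$ and $b$, since otherwise $y_a<y_b$. The $2R$ tasks are thus distinct. Apart from $x_a<y_a$, the only possible comparabilities are $x_a<x_b$ and $x_a<y_b$ with $a<b$.

Color a pair $a<b$ red if $x_a<x_b$, blue if it is not red but $x_a<y_b$, and green otherwise. Renumber a monochromatic set in increasing order as $1,\dots,2m$. If it is green, we obtain $M_{2m}$, and if it is blue, we obtain $H_{2m}$. If it is red, then $y_1,\dots,y_m$ and the chain $x_{m+1}<\dots<x_{2m}$ form $P_m$. Each case contradicts tameness. ∎

**Lemma 8.** *There are $K$ and $L$, depending only on $m$, such that any $L$ consecutive indices in $[r]$ include an index $i$ with $|C_i|<K$.*

*Proof.* Let $\lambda=Rm$ and $L=\lambda Rm^2$. We show that a long run of large carries produces a band.

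*Step 1: carries consist mostly of recently released tasks.* We claim that fewer than $m$ tasks of $C_i$ have release at most $i-\lambda$. Suppose that $m$ such tasks exist. They belong to $W_j$ for all $j$ with $i-\lambda<j\le i$. The corresponding $\lambda$ tasks $f_j\in W_j$ have larger releases, so they are distinct from these $m$ tasks and incomparable to them. By Lemma 7, the tasks $f_j$ contain a chain of size $m$. This yields $P_m$ and proves the claim.

*Step 2: homogeneous groups.* Suppose that $|C_i|\ge K$ for all $i\in\{i_0+1,\dots,i_0+L\}$. Discard from each $C_i$ the tasks of Step 1, and greedily choose pairwise disjoint subsets of size $\lfloor(K-m)/L\rfloor$ from what remains.

Apply the bipartite Ramsey theorem to each pair of these subsets in turn, with the colors "below", "above" and "incomparable". If $K$ is large enough in terms of $m$, we obtain disjoint antichains $G_i\subseteq C_i$ of size $m$ with two properties:

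- any two groups are either entirely incomparable, or one is entirely below the other;
- every $t\in G_i$ satisfies $i-\lambda<\rho(t)<i$.

The groups thus form a partial order $Q$. By (1), $G_i\cup G_{i+1}$ lies in the antichain $W_i$, so the incomparability graph of $Q$ is connected. Representatives of the groups $G_{i_0+a\lambda}$ for $a\in[Rm^2]$ have distinct positive releases. By Lemma 7, $Q$ contains a chain $X$ of $m^2$ groups.

*Step 3: a long induced path.* Take a shortest path from the least to the greatest member of $X$ in the incomparability graph of $Q$. Every $G\in X$ lies on this path or is adjacent to it. Otherwise $G$ would be comparable to all vertices of a path that starts below $G$ and ends above $G$, and two consecutive vertices would then be comparable.

Each vertex of the path is equal or adjacent to at most $m$ members of $X$, because a group incomparable to $m$ members of $X$ yields $P_m$. Hence the path has at least $m$ vertices. Call the first $m$ of them $G'_1,\dots,G'_m$.

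*Step 4: the path is a band.* The path is induced, so $G'_a$ and $G'_b$ are comparable whenever $b\ge a+2$. If $b<m$, then $G'_b$ and $G'_{b+1}$ lie on the same side of $G'_a$, since they are incomparable. Likewise, if $a>1$, then $G'_a$ and $G'_{a-1}$ lie on the same side of $G'_b$. Every comparable pair is therefore oriented like the pair $(G'_1,G'_m)$. After reversing the numbering if necessary, the groups form $B_m$, a contradiction. ∎

**The Algorithm.** Between two small carries there are at most $L$ phases, and we handle these by integer programming. Encoding walks by arc multiplicities is a standard technique [Seidl et al., 2004], and Brand et al. [2025] also use integer programs. They have a variable for each cycle of the state transition graph, whereas we need only $Lk^2$ variables.

**Lemma 9.** *Let $U_1,\dots,U_L,Y\subseteq T$, let $S'$ be a multiset of actions, and let $s,s'$ be reachable states. In time $(Lk^2)^{O(Lk^2)}|\mathcal I|^{O(1)}$, one can decide whether there is a sequence of distinct tasks that*

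- *consists of $L$ possibly empty blocks, the $i$-th of which is contained in $U_i$,*
- *contains $Y$ and covers $S'$, and*
- *is executable from $s$ and ends in $s'$.*

*The order $<$ is disregarded in this question.*

*Proof Sketch.* We introduce a variable for each block and each ordered pair of states. Euler's conditions express that the variables describe a walk. Hoffman's circulation theorem expresses that its steps can be assigned to suitable distinct tasks. The full proof is in the appendix. ∎

**Theorem 10.** *For every fixed $m$, Action Executability, Plan Existence and State Reachability can be solved on $m$-tame primitive networks in time $2^{O(k^2\log k)}|\mathcal I|^{O(1)}$. The hidden constants depend on $m$.*

*Proof.* We decide whether some executable schedule both covers $S$ and ends in a superset of $s_g$. This includes all three problems. Take $K$ and $L$ from Lemma 8.

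A *checkpoint* is an ideal of the form $Z\cup C$ with $Z$ closed and $|C|<K$. A *frame* is a sequence $Z^1\subseteq\dots\subseteq Z^L$ of closed sets. By Lemma 6, all checkpoints and frames can be listed in polynomial time.

A sequence of distinct tasks *fits* a frame if it consists of $L$ possibly empty blocks, the $i$-th of which lies in $W(Z^i)$. Such a sequence never places two tasks in the wrong order. Indeed, if $t$ is in block $i$ and $t'<t$, then $t'\in Z^j$ for all $j\ge i$, so $t'$ can only occur in an earlier block.

We build a digraph on the pairs $(I,s)$ of a checkpoint and a reachable state.

- There is an arc from $(I,s)$ to $(I',s')$ if $I\subseteq I'$ and some ordering of $I'\setminus I$ fits a frame and leads from $s$ to $s'$.
- The pair $(I,s)$ is *accepting* if some sequence of tasks outside $I$ fits a frame $Z^1,\dots,Z^L$, contains $Z^L\setminus I$, covers the multiset difference $S-\alpha(I)$, and leads from $s$ to a superset of $s_g$.

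Both conditions are decided by applying Lemma 9 to every frame and every possible final state. We answer yes if an accepting pair is reachable from $(\emptyset,s_0)$. This takes the stated time.

Suppose we answer yes. Since checkpoints are ideals, concatenating the sequences along the path gives an executable schedule with task set $I$. Each task in the final sequence has all its predecessors in $Z^L$. They therefore lie in $I$ or earlier in that sequence, and appending it gives the desired schedule.

Conversely, suppose a suitable schedule exists. If it is empty, then the frame of empty sets shows that $(\emptyset,s_0)$ is accepting. Otherwise, extend it to a linear extension, and cut the schedule before each phase $i\ge1$ that it meets and that satisfies $|C_i|<K$. Each cut occurs at a checkpoint $I_i=Z_i\cup C_i$.

By Lemma 8, each piece meets at most $L$ phases. It fits the frame formed by the closed sets of these phases, with the last set repeated if necessary. All pieces but the last thus give arcs. If the last piece starts at the checkpoint $I$ and ends in phase $i$, then it contains $Z_i\setminus I$, because $Z_i\subseteq I_i$. It therefore witnesses acceptance. ∎

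Unless FPT = W[2], the degree of the polynomial must depend on $m$. Indeed, Plan Existence with constantly many states is W[2]-hard in the width [Brand et al., 2025].

## 5 The Limits of Tractability

**Hereditary Classes.** The two preceding sections combine to give our main result.

**Theorem 11.** *Let $\mathcal C$ be a hereditary class of partial orders, and consider primitive networks whose order lies in $\mathcal C$.*

1. *If $\mathcal C$ is tame, then Action Executability and Plan Existence can be solved in time $2^{O(k^2\log k)}|\mathcal I|^{O(1)}$.*
2. *Otherwise, Action Executability is W[1]-hard parameterized by $k$, and under ETH, Plan Existence cannot be solved in time $2^{2^{o(k)}}|\mathcal I|^{O(1)}$.*

*Proof.* The first part is Theorem 10. In the second case, Observation 1 shows that $\mathcal C$ contains all suborders of one of the four families. The claim for Action Executability follows from Theorems 2, 3 and 4. The claim for Plan Existence follows from Theorems 2, 3 and 5, since ETH implies FPT $\ne$ W[1]. ∎

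**Vertex Cover Number.** The *cover graph* of an order joins two tasks if one lies immediately below the other. Among subgraph-closed restrictions on this graph, the one chosen by Brand et al. cannot be relaxed.

**Corollary 12.** *Let $\mathcal G$ be a subgraph-closed class of graphs. On primitive networks whose cover graph lies in $\mathcal G$, Action Executability is FPT in $k$ if $\mathcal G$ has bounded vertex cover number, and W[1]-hard in $k$ otherwise.*

*Proof.* If the vertex cover number is unbounded, then so is the matching number. Hence $\mathcal G$ contains every graph of maximum degree at most one, and Theorem 4 applies.

The positive part is due to Brand et al. [2025, Theorem 11], and it also follows from Theorem 10. Each obstruction of index $3c+3$ contains $c+1$ pairs $x_i<y_i$ with $x_j\not\le y_i$ for $i<j$. In any order containing these pairs, the intervals $\{t\mid x_i\le t\le y_i\}$ are pairwise disjoint, and each contains an edge of the cover graph. So orders with vertex cover number at most $c$ are $(3c+3)$-tame. ∎

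**Generalized Partial Order Width.** Pooled chains have generalized partial order width at most one, so this measure lies on the hard side of the dichotomy. We can determine the correct growth of its exponent.

**Theorem 13.** *On primitive networks of generalized partial order width $w$, Action Executability, Plan Existence and State Reachability can be solved in time $(n+1)^{w+k^2}|\mathcal I|^{O(1)}$. Under ETH, none of them can be solved in time $f(k)|\mathcal I|^{o(k^2)}$, even for $w=1$.*

*Proof.* Let $U$ be the set of isolated tasks. Each ideal of $T\setminus U$ is determined by its maximal elements, so there are at most $(n+1)^w$ of them.

We search through triples $(I,s,x)$. Here $I$ is such an ideal, $s$ is a state, and $x\in\mathbb N^{k\times k}$ has entry sum at most $n$. The entry $x_{s,s'}$ counts the steps from $s$ to $s'$ that are to be made by isolated tasks. We start from $(\emptyset,s_0,0)$. A move either executes a minimal task of $T\setminus(U\cup I)$, or passes to a state $s'$ and increments $x_{s,s'}$. There are at most $k\binom{n+k^2}{k^2}(n+1)^w=O((n+1)^{w+k^2})$ triples, and we only generate steps that some action can make.

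We accept a reachable triple if $s\supseteq s_g$ and the steps counted by $x$ can be assigned to distinct tasks of $U$ that make these steps and cover $S-\alpha(I)$. This is the polynomial-time circulation test from the proof of Lemma 9. Isolated tasks may be placed anywhere, so we accept exactly when a suitable schedule exists.

The lower bound for Plan Existence and Action Executability is Theorem 2. For State Reachability, take the pooled chain from that proof and give $y_\Lambda$ its own copy of its action, which also adds a new goal proposition. Reaching the goal forces all tasks to be executed, and $k$ remains $O(\sqrt d)$. ∎

**Compound Tasks.** Brand et al. [2025, Theorem 12] lift fixed-parameter tractability from primitive to compound networks for every *stable* measure $\kappa$. Stability means that decomposing a task into $c$ primitive tasks gives a value bounded by a computable function of $c$ and the old value. Their theorem uses four further parameters: the number $C_\#$ of compound tasks, the maximum size $C_s$ of a method, the depth $C_d$, and the breadth $C_c$, which is the maximum number of methods per task. They ask whether $C_c$ is needed.

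**Observation 2.** Unless FPT = W[1], this meta-theorem fails when $C_c$ is dropped.

*Proof.* The measure $\kappa=|T|$ is stable, and Plan Existence on primitive networks is FPT in it by trying all orderings. Take an instance of Multicolored Clique with classes $V_1,\dots,V_c$. Let the vertices be the propositions, all initially true. The action $a_v$ requires $v$ and deletes all vertices not adjacent to $v$. Create $c$ unordered compound tasks, where the $i$-th decomposes into any single $a_v$ with $v\in V_i$. A plan exists if and only if there is a multicolored clique, while $\kappa=C_\#=c$ and $C_s=C_d=1$. ∎

This example has an unbounded state space, which the meta-theorem permits.

## 6 Concluding Remarks

Unless FPT = W[1], four explicit families decide on which hereditary classes of primitive networks Action Executability is FPT in the number of states. Two cases remain open. For Plan Existence on matchings, we rule out arbitrary fixed-parameter algorithms only under the assumption that the consequence in Theorem 5(2) is false. We do not know whether ETH or FPT $\ne$ W[1] suffices. For State Reachability, our algorithm covers all tame classes, but we have not shown that these are the only tractable ones.

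## Appendix: Proof Details

**Proof of Lemma 1.** First consider the problem of deciding whether some subfamily of $N'$ unary vectors sums to a given target. It reduces to Vector Partition with one more coordinate, as follows. Add $N'$ zero vectors, and then add a new first coordinate that equals 1 in every vector and $N'$ in the target. Let $b^1$ be the new target and $b^0=\sum_i v_i-b^1$. If $b^0$ has a negative entry, the answer is no.

For W[1]-hardness, take an instance of Multicolored Clique, and number the vertices of each color class by $1,\dots,\nu$. We use a coordinate for each color, for each unordered pair of distinct colors, and for each ordered pair of distinct colors.

- A vertex $u$ of color $i$ gives a vector with 1 at $i$ and with $u$ at every $(i,j)$.
- An edge between $u$ of color $i$ and $u'$ of color $j$ gives a vector with 1 at $\{i,j\}$, with $\nu-u$ at $(i,j)$, and with $\nu-u'$ at $(j,i)$.

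All other entries are zero. The target is $\nu$ at the ordered pairs and 1 elsewhere. A subfamily meets the target exactly when it selects one vertex per color and one edge per pair of colors, with matching endpoints.

For the bound under ETH, use the standard linear-size reduction from 3-SAT to 1-in-3-SAT, and introduce a 0/1 unknown for each literal. A formula with $\nu$ variables and clauses becomes $O(\nu)$ equations, each stating that a sum of at most three unknowns equals 1. Split the equations evenly into $d-1$ groups, and read each group as the digits of one equation in base 4. No carries occur, so this gives an equivalent subfamily problem of dimension $d-1$ and unary size $2^{O(\nu/d)}\nu^{O(1)}$. For any $\varepsilon>0$ and a sufficiently large constant $d$, an algorithm with exponent $o(d)$ would solve 3-SAT in time $O(2^{\varepsilon\nu})$. ∎

**Proof of Theorem 5.** A *counter program* has a finite set $Q$ of control states, counters ranging over $\mathbb N$, and transitions $(q,o,q')$. The operation $o$ increments a counter, decrements a positive counter, or tests a counter for zero. A step without effect can be implemented by an increment followed by a decrement. The *size* of a program is its total number of counters, control states and transitions.

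The first two steps below adapt known techniques, namely the stack encoding of Fischer et al. [1968] and the zero tests of Czerwiński et al. [2021]. Draghici et al. [2023] likewise study systems whose input lies in the initial counter values.

*Step 1: from the machine to a counter program.* We may assume that the machine has one tape and uses at most $\eta z$ cells, for a constant $\eta$. Identify its tape symbols with the nonzero digits in some base $g$. Divide the tape into $d$ segments of $\lceil \eta z/d\rceil$ cells.

Represent each segment by two stacks. One holds its cells to the left of the head and the other holds its remaining cells, with the cell closest to the head on top. Store each stack in a counter as a base-$g$ number whose least significant digit is the top. All these numbers are less than $\Gamma=g^{\lceil \eta z/d\rceil}=2^{O(z/d)}$.

A push multiplies by $g$ and adds a digit, a pop divides by $g$ with remainder, and an emptiness test is a zero test. With one auxiliary counter, each takes $O(1)$ control states and $O(\Gamma)$ steps, and no value exceeds $\Gamma$. The control remembers the machine's state and the segment containing the head. A machine step needs constantly many stack operations on this segment and its neighbors.

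We obtain a program of size $O(d)$ whose initial counter values encode the input word. It can reach its accepting control state if and only if the word is in $\mathcal L$. In that case it can do so within $\tau_0=\Gamma z^{O(1)}$ steps, with all counters at most $\Gamma$.

*Step 2: removing zero tests.* At the accepting state, add a loop that tests a new counter whose value is always zero. An accepting run can then be padded to make exactly $\tau_0$ tests.

Give each counter $c$ a complement $\bar c$, initialized to $\Gamma-c$ and always updated in the opposite direction. Add two counters $e$ and $e'$ with initial values $\tau_0$ and $2\Gamma\tau_0$. Replace each zero test of $c$ by the following gadget.

1. Any number of times, decrement $\bar c$, increment $c$ and decrement $e'$.
2. Any number of times, decrement $c$, increment $\bar c$ and decrement $e'$.
3. Decrement $e$.

Finally, let the accepting state lead to a new state $q_f$, with loops that decrement each counter other than $e$ and $e'$.

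One pass through a gadget lowers $e'$ by at most $2\Gamma$. Equality is possible exactly when $c=0$ on entry, and it then implies $c=0$ on exit. A run that ends with $e=e'=0$ makes $\tau_0$ passes and attains equality in each, so all its tests are correct. Hence the new program can reach $q_f$ with all counters zero if and only if the word is in $\mathcal L$. In that case, $\tau=O(\Gamma(\tau_0+d))$ steps suffice. The size is still $O(d)$.

*Step 3: from the program to a matching.* For each counter, add a cycle at $q_f$ through a new control state that increments and then decrements this counter. These cycles do not affect the reachability question.

Let $q_0$ be the initial control state, and let $a_c$ be the initial value of counter $c$. Let $F_0$ consist of the control states, the operations $\mathrm{inc}_c$ and $\mathrm{dec}_c$, and a proposition $h$. Put $F=F_0\cup\{\mathit{run},\mathit{done}\}$ and $s_0=\{q_0,h,\mathit{run}\}$. The actions are as follows.

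| Action | prec | del | add |
|---|---|---|---|
| $\mathrm{step}_{(q,o,q')}$ | $q,h$ | $F_0$ | $q',o$ |
| $\mathrm{do}_o$ | $o,\mathit{run}$ | $o$ | $h$ |
| $\mathrm{halt}$ | $q_f,h,\mathit{run}$ | $F$ | $\mathit{done}$ |
| $\mathrm{reset}$ | $\mathit{done}$ | $\emptyset$ | $F_0$ |

Every reachable state is $\{\mathit{done}\}$, is $F_0\cup\{\mathit{done}\}$, is $\{q,h,\mathit{run}\}$ for a control state $q$, or is $\{q',o,\mathit{run}\}$ or $\{q',o,\mathit{done}\}$ for a transition $(q,o,q')$. Thus $k=O(d)$.

For each counter $c$, create $\tau$ separate chains consisting of a task $\mathrm{do}_{\mathrm{inc}_c}$ below a task $\mathrm{do}_{\mathrm{dec}_c}$. All remaining tasks are isolated:

- $a_c$ tasks $\mathrm{do}_{\mathrm{dec}_c}$ for each counter $c$;
- $\tau$ step tasks for each transition;
- one halt task, and as many reset tasks as there are step tasks.

This is a suborder of a matching, and it can be constructed in time $\Gamma^{O(1)}z^{O(1)}$.

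Suppose that all tasks can be executed. Every do task precedes halt, because $\mathit{run}$ is never restored. Before halt, step and do tasks alternate and describe a control path from $q_0$ to $q_f$. By the order, each prefix has at most $a_c$ more decrements of $c$ than increments, so no counter becomes negative. In total, there are $\tau$ increments and $\tau+a_c$ decrements of $c$, so every counter ends at zero. Hence the word is in $\mathcal L$.

Conversely, take a run of at most $\tau$ steps that ends in $q_f$ with all counters zero. Extend it by the added cycles until each counter has been incremented exactly $\tau$ times. Each transition is then used at most $\tau$ times. We can execute this run with tasks, because the number of available decrement tasks of a counter always equals its value. This uses all do tasks. We then halt, execute each unused step task after a reset, and finish with the remaining resets.

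*Step 4: the consequences.* The language 3-SAT has a nondeterministic polynomial-time, linear-space algorithm, and a formula with $\nu$ variables and clauses has length $z=O(\nu\log\nu)$. For a constant $C$ and large $\nu$, take $d=\lceil C\log\nu\rceil$. The resulting instance has size $2^{O(\nu/C)}\nu^{O(1)}$ and $k=O(C\log\nu)$. An algorithm as in (1) would decide the formula in time $2^{\nu^{o(1)}}\cdot2^{O(\nu/C)}\nu^{O(1)}$, which contradicts ETH for large $C$. For (2), let $d$ be a sufficiently large constant. ∎

**Proof of Lemma 9.** A *slot* is a triple $(i,p,q)$ with $i\in[L]$ and reachable states $p,q$. There are $\theta=Lk^2$ slots. A task $t$ *suits* $(i,p,q)$ if $t\in U_i$ and $\alpha(t)$ leads from $p$ to $q$.

Call a nonnegative integer vector $x$ on the slots *realizable* if we can assign $x_e$ suitable tasks to each slot $e$ so that no task is assigned twice and the assigned tasks contain $Y$ and cover $S'$. To test this, build a network with a root, the actions, the tasks and the slots as nodes, and with the following arcs.

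| Arc | Lower bound | Upper bound |
|---|---|---|
| root to action $a$ | multiplicity of $a$ in $S'$ | $\infty$ |
| action $\alpha(t)$ to task $t$ | 1 if $t\in Y$, otherwise 0 | 1 |
| task to a slot it suits | 0 | $\infty$ |
| slot $e$ to root | $x_e$ | $x_e$ |

Hoffman's theorem [1960] states that a circulation exists if and only if, for each set of nodes, the total lower bound of the entering arcs is at most the total upper bound of the leaving arcs. For integral bounds, the circulation can be chosen integral. Thus an integer vector $x$ is realizable exactly when a circulation exists, which can be tested in polynomial time.

Let $\Pi$ be the polytope of nonnegative real vectors $x$ that admit a circulation. If $\Pi$ is empty, we reject. All arcs whose bounds depend on $x$ end at the root, so those crossing a given cut all cross it in the same direction. Each of Hoffman's conditions is therefore a constant upper or lower bound on $x(E)=\sum_{e\in E}x_e$ for some set $E$ of slots. It follows that $\Pi$ is described by the inequalities
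$$\min_{x'\in\Pi}x'(E)\ \le\ x(E)\ \le\ \max_{x'\in\Pi}x'(E)\qquad\text{for all sets }E\text{ of slots}.\tag{2}$$
Each of these $2^{\theta+1}$ bounds lies between 0 and $n$ and can be computed by linear programming.

Now branch over the states $s=s^0,s^1,\dots,s^L=s'$ at the block boundaries and over the support of $x$. Keep a branch only if, for every $i$, the vertex $s^{i-1}$ and the arcs $(p,q)$ with $(i,p,q)$ in the support form a weakly connected digraph. Require (2), require $x_e\ge1$ on the support and $x_e=0$ elsewhere, and for all $i$ and $p$ require
$$\sum_q x_{(i,p,q)}-\sum_q x_{(i,q,p)}=\mathbf 1[p=s^{i-1}]-\mathbf 1[p=s^i].$$

A sequence as in the lemma gives an integer solution in some branch, by counting its steps. Conversely, by Euler's theorem, an integer solution gives for each $i$ a walk from $s^{i-1}$ to $s^i$ that uses each arc $(p,q)$ exactly $x_{(i,p,q)}$ times. By (2), the solution is realizable, so the steps of these walks can be replaced by distinct tasks as required.

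There are at most $k^L2^\theta$ branches. Each gives an integer program with $\theta$ variables and $O(2^\theta)$ constraints. Such a program can be solved in time $\theta^{O(\theta)}$ times a polynomial in its size [Lenstra, 1983; Kannan, 1987], which gives the stated bound. ∎
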